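\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Sp}{{\mathbb S}}
\newcommand{\Q}{{\mathcal Q}}
\newcommand{\V}{{\mathcal V}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\pa}{\partial}
\newcommand{\ov}{\overline}
\newcommand{\eps}{\epsilon}
\newcommand{\la}{\lambda}
\newcommand{\vp}{\varphi}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\hx}{\hat{x}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\bf The number of reference points needed for stable phase retrieval
from phaseless far field patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
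\maketitle

\begin{abstract}
Ji, Liu and Zhang retrieve the phase of a far field pattern by placing a known point scatterer
beside the target. Their estimate is Lipschitz in the noise level $\eps$, up to a remainder caused by the
interaction of the two scatterers. We determine how far this remainder can be reduced at a fixed wave
number, for a bounded class of smooth, possibly absorbing media. In two dimensions, for any $M$ reference
positions in a fixed bounded region, and with all scattering strengths and directions available, the
worst case error is at least
\[
c\eps+\exp\Big(-C\Big[M+\frac{\ln(1/\eps)}{\ln\ln(1/\eps)}\Big]\Big).
\]
Four strengths at equispaced points of a sufficiently large circle attain this bound, with other constants.
Thus no fixed finite set of positions gives H\"older stability, and a number of positions of order
$\ln(1/\eps)$ is necessary and sufficient for an error $O(\eps)$. In three dimensions we prove that H\"older
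stability also fails for every fixed finite set of positions.

\vspace{.2in}\noindent{\bf AMS subject classifications:} 35P25, 35R30, 78A46
\end{abstract}

\section{Introduction}

In many scattering experiments only the intensity of a wave can be recorded, whereas most reconstruction
methods need its phase as well. A common remedy is to place a known object near the target and to read the
phase from the interference pattern. The subsequent reconstruction of the target is severely ill-posed, but
one hopes that the phase retrieval step is stable. This paper shows what such stability costs when the known
objects are point scatterers.

We first formulate the problem. Let $n=2,3$, let $k>0$ be the wave number, and let $B_R\subset\R^n$ be the open
ball of radius $R$ about the origin. Fix an integer $s\geq1$ and a number $K>0$. The target is a medium whose
contrast belongs to
\[
\Q:=\big\{q\in C^s(\R^n):\ \operatorname{supp}q\subset\ov{B_R},\ \ \Im q\geq0,\ \ \|q\|_{C^s}\leq K\big\}.
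\]
The plane wave $e_{\hth}(x):=e^{ikx\cdot\hth}$, $\hth\in\Sp^{n-1}$, generates the total field
$u_q(\cdot,\hth)=e_{\hth}+u^s_q(\cdot,\hth)$, where
\[
\Delta u_q+k^2(1+q)u_q=0\quad\mbox{in }\R^n
\]
and $u^s_q$ satisfies the Sommerfeld radiation condition. Let $\Phi_z=\Phi(\cdot,z)$ be the radiating fundamental
solution of the Helmholtz equation. We normalize far field patterns so that the pattern of $\Phi_z$ is
$e^{-ik\hx\cdot z}$, and we write $u^\infty_q(\hx,\hth)$ for the pattern of $u^s_q(\cdot,\hth)$.

In the model of Ji, Liu and Zhang \cite{JLZ}, a reference scatterer of strength $\tau\in\C$ at
$z\notin\ov{B_R}$ emits the wave $\tau e_{\hth}(z)\Phi_z$, which is then scattered by the target. The far field
pattern of the whole system is
\begin{equation}\label{model}
u^\infty_{q,z}(\hx,\hth,\tau)=u^\infty_q(\hx,\hth)+\tau\,e_{\hth}(z)\,u_q(z,-\hx).
\end{equation}
They approximate $u_q(z,-\hx)$ by the incident wave and locate $u^\infty_q$ from its distances to three
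non-collinear points. For two targets at distance $\rho$ from $z$, whose phaseless data differ by at most $\eps$,
they obtain an estimate of the form
\begin{equation}\label{jlz}
|u^\infty_q-u^\infty_{q'}|\leq C\eps+O\big(\rho^{\frac{1-n}{2}}\big),
\end{equation}
see \cite[Theorems 2.4 and 2.5]{JLZ}. The remainder comes from an approximation, so one may hope to remove it by
treating \eqref{model} exactly, by using more strengths, or by moving the reference point. This leads to the
following question.

\medskip
{\bf (Q):\quad\em How accurately is $u^\infty_q$ determined by noisy values of $|u^\infty_{q,z}|$, if $z$ takes
$M$ positions and all strengths may be used?}
\medskip

To make this precise, let $Z\subset\R^n\setminus\ov{B_R}$ be finite and nonempty, and define
\begin{align}
d_Z(q,q')&:=\sup_{z\in Z,\ \tau\in\C,\ \hx,\hth\in\Sp^{n-1}}
\frac{\big|\,|u^\infty_{q,z}(\hx,\hth,\tau)|-|u^\infty_{q',z}(\hx,\hth,\tau)|\,\big|}{1+|\tau|},\label{dZ}\\
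\omega(Z,\eps)&:=\sup\big\{\|u^\infty_q-u^\infty_{q'}\|_\infty:\ q,q'\in\Q,\ d_Z(q,q')\leq\eps\big\}.\nonumber
\end{align}
Every phase retrieval method has worst case error at least $\omega(Z,\eps)/2$ at noise level $\eps$. Put
\[
N_\eps:=\frac{\ln(1/\eps)}{\ln\ln(1/\eps)}.
\]
Our main result answers {\bf (Q)} for $n=2$. If $\rho$ is fixed and sufficiently large, then for all $M\geq1$ and
all small $\eps$,
\begin{equation}\label{main}
c\eps+e^{-C(M+N_\eps)}\ \leq\ \inf_{\substack{Z\subset\{R<|z|\leq\rho\}\\ \#Z=M}}\omega(Z,\eps)\ \leq\
C\eps+Ce^{-c(M+N_\eps)},
\end{equation}
where $c,C>0$ do not depend on $M$ or $\eps$. The lower bound (Theorem \ref{lower}) holds for every $\rho>R$ and
needs no separation of the points. The upper bound (Theorem \ref{upper}) uses only the strengths $0,1,-1,i$, which
are those of the numerical examples in \cite{JLZ}. Since $N_\eps=o(\ln(1/\eps))$, the remainder in \eqref{jlz}
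cannot be removed at any finite distance, even if $\eps$ is weakened to $\eps^\alpha$ with $\alpha>0$. Further
strengths can change only the constants in \eqref{main}. Further positions do help: a number of order $\ln(1/\eps)$
is necessary for an error $O(\eps^\alpha)$ and sufficient for an error $O(\eps)$. For $n=3$ we prove
$\omega(Z,\eps)\geq e^{-CN_\eps}$ for every finite $Z$, with $C$ depending on $Z$ (Theorem \ref{three}).

Our examples are weakly absorbing media. We prove no lower bound for obstacles or for the subclass of real contrasts.
We also do not determine the dependence of the constants on $\rho$, or the dependence on $M$ when $n=3$.

Known reference objects have been studied by many authors. The method of \cite{JLZ} was extended to sources in
\cite{JLZ2} and to elastic waves in \cite{JL}, where the interaction with an obstacle is again treated as a small
error. Uniqueness with a reference ball was proved in \cite{ZG,XZZ}, and reconstruction with known background
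scatterers is studied in \cite{AHN,HNS}. Novikov and Sivkin \cite{NS} give approximate phase recovery formulas for
a distant spherical reference wave. They also observe that an unknown source located exactly at the reference point
can rotate the phase of the reference wave without being detected. Our examples produce a similar rotation, to very
high accuracy, with a passive medium that stays away from all the reference points.

The instability results of \cite{Man,DR,Isa} concern the recovery of a coefficient or an obstacle. They construct
targets whose phased data are close, and so give no lower bound for $\omega$. Recently, Wang and Liao \cite{WL}
found the optimal logarithmic rate for recovering a real potential from phaseless near field data, together with
nearly sharp counts of the measurements needed. With sources and receivers on a whole surface, their phase retrieval
step is H\"older stable \cite[Lemma 2.1]{WL}. The modulus $e^{-cN_\eps}$ is known from the continuation of a far field
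to the near field \cite{Isakov,Bus}, and one step of our upper bound is that argument. We know of no earlier lower
bound on the number of reference positions.

The rest of the paper is arranged as follows. Section \ref{Pre} collects standard facts. In Section \ref{Low} we
prove an inequality for sums of point sources, show that a medium can be given prescribed responses to a
finite-dimensional space of incident waves, and deduce the lower bound. Section \ref{Up} contains the matching
stability estimate, and Section \ref{Three} treats three dimensions.

\section{Preliminaries}\label{Pre}

The positive constants $c,C$ may change from line to line. For $n=2$ they depend only on $k,R,s,K$ and $\rho$.

\subsection{The scattering system}

For an incident field $v$, let $U_qv$ be the solution of the Lippmann--Schwinger equation
\[
u(x)=v(x)+k^2\int\Phi(x,y)q(y)u(y)\,dy .
\]
This equation is uniquely solvable in $C(\ov{B_R})$ when $q$ is continuous and $\Im q\geq0$ \cite[Chapter 8]{CK}.
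Since $\Q$ is relatively compact in $C(\ov{B_R})$, the operators $U_q$, $q\in\Q$, are uniformly bounded. Define the
bilinear form
\[
T_q(v,w):=k^2\int q\,(U_qv)\,w\,dx .
\]
Inserting the equations for $U_qw$ and $U_{q'}v$ into $T_{q'}(v,w)$ gives
\begin{equation}\label{resolvent}
T_{q'}(v,w)-T_q(w,v)=k^2\int(q'-q)\,(U_{q'}v)\,(U_qw)\,dx .
\end{equation}
In particular $T_q$ is symmetric. For $z$ outside the support of $q$ we have
\begin{equation}\label{fields}
u^\infty_q(\hx,\hth)=T_q(e_{\hth},e_{-\hx}),\qquad (U_qv)(z)=v(z)+T_q(v,\Phi_z).
\end{equation}
Hence the far field pattern of $U_q\Phi_z$ is $e_{-\hx}(z)+T_q(\Phi_z,e_{-\hx})=u_q(z,-\hx)$, which gives
\eqref{model}.

\subsection{Cylindrical waves}

Let $n=2$ and let $(r,\vp)$ be polar coordinates. For $m\in\Z$ put $\kappa_m:=(k/2)^{|m|}/|m|!$ and
\[
p_m:=\kappa_m^{-1}J_{|m|}(kr)e^{im\vp},\qquad \psi_m:=\frac i4\,\kappa_mH^{(1)}_{|m|}(kr)e^{-im\vp}.
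\]
We use the following facts from \cite[Chapter 10]{NIST}. The radial factors of $p_m$ and $\psi_m$ have Wronskian
$-1/(2\pi r)$. We have $|p_m|\leq r^{|m|}$ everywhere. For $r$ in a compact subset of $(0,\infty)$,
\begin{equation}\label{bessel}
|\pa_rp_m|\leq C(1+|m|)r^{|m|},\qquad |\psi_m|+|\pa_r\psi_m|\leq Cr^{-|m|}.
\end{equation}
The addition theorem and the Jacobi--Anger expansion read
\begin{equation}\label{expansions}
\Phi_z(x)=\sum_m\psi_m(z)p_m(x)\quad(|x|<|z|),\qquad
e_{\hth}=\sum_m i^{|m|}\kappa_me^{-im\arg\hth}\,p_m .
\end{equation}
Let $P_N:=\operatorname{span}\{p_m:|m|\leq N\}$, $N\geq1$. The partial sum $e^N_{\hth}\in P_N$ of the last series
satisfies
\begin{equation}\label{tail}
|e_{\hth}-e^N_{\hth}|\leq(C/N)^N\quad\mbox{on }\ov{B_\rho}.
\end{equation}
For $v=\sum v_mp_m$ and $a\geq1$ we write $\|v\|_a^2:=\sum|v_m|^2a^{2|m|}$.

\subsection{Propagation of smallness}

The next estimate is classical. It follows from Cauchy's estimates, the two-constants theorem in each variable, and a
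chain of polydiscs.

\begin{lemma}\label{propagation}
Let $G\subset\C^d$ be a domain, let $G_0\subset G$ be compact, and let $E$ be a nonempty bounded open subset of $\R^d$
with $\ov E\subset G$. There are $C>0$ and $\alpha\in(0,1)$, depending only on these sets, such that every bounded
holomorphic function $F$ on $G$ satisfies
\[
\sup_{G_0}|F|\leq C\,\|F\|_{L^2(E)}^\alpha\,\big(\sup_G|F|\big)^{1-\alpha}.
\]
\end{lemma}

\section{The lower bound in two dimensions}\label{Low}

By \eqref{model}, the phaseless data do not change if $u^\infty_q$ and the values $u_q(z,\cdot)$, $z\in Z$, are all
multiplied by the same number $e^{it}$. We shall perturb a fixed medium so that this happens up to an error $(C/N)^N$,
with $t=e^{-C(M+N)}$.

A dilation of the plane, with the corresponding change of $k$, leaves all terms of \eqref{model} unchanged. After
decreasing $K$, we may therefore assume in this section that $R\geq20$ and that $k$ is smaller than any given absolute
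constant. All contrasts below are supported in $\ov{B_3}$ and satisfy $|q|\leq1$. We take $k$ so small that the integral
operator in the Lippmann--Schwinger equation then has norm at most $1/10$ on $C(\ov{B_3})$. The constants in the symbol
$O(k^2)$ are absolute.

Fix smooth radial functions $\chi_1,\chi_2$ with values in $[0,1]$, such that $\chi_1>0$ exactly for $r<1$, $\chi_2=1$
for $r\leq2$, and $\chi_2=0$ for $r\geq3$. Our fixed medium is
\[
q_0:=\delta(\chi_1+i\chi_2),
\]
where $0<\delta\leq1/4$ is chosen so that $\|q_0\|_{C^s}\leq K/2$. We write $U_0$ and $T_0$ for $U_{q_0}$ and $T_{q_0}$.
Since $|U_0e_{\hth}-e_{\hth}|\leq1/9$ on $B_3$ and $|\int q_0|\geq2^{-1/2}\int|q_0|$, we have
\begin{equation}\label{nonzero}
u^\infty_{q_0}(\hth,\hth)\neq0 .
\end{equation}
Throughout, $Z=\{z_1,\dots,z_M\}$ consists of distinct points with $R<|z_j|\leq\rho$.

\subsection{An inequality for sums of point sources}

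The first lemma is a Helmholtz analogue of Tur\'an's power sum inequalities \cite{Tur}. The weights in its proof are
modelled on the polynomial weights of Donnelly and Fefferman \cite{DF}. We identify $\R^2$ with $\C$ and put
$\A:=\{12<|z|<4\rho\}$.

\begin{lemma}\label{turan}
Let $c_1,\dots,c_M\in\C$ and $\mu(f):=\sum_jc_jf(z_j)$. For every $N\geq1$ and every bounded solution $f$ of
$\Delta f+k^2f=0$ in $\A$,
\[
|\mu(f)|\leq e^{C(M+N)}\,\sup_{\A}|f|\,\Big(\sum_{|m|>N}|\mu(\psi_m)|^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
{\em Step 1. Solutions vanishing on $Z$.} Let $\Omega:=\{1/4<|z|<9\rho\}$ and
\[
\Theta(z):=z^{-J}\prod_{j=1}^M(z-z_j),
\]
where the integer $J\geq1$ will be chosen later. By H\"ormander's theorem \cite{Hor}, $\pa/\pa\ov z$ has a linear right
inverse $S$ of norm at most $1$ on $L^2(\Omega,e^{-|z|^2})$. Let $X$ be the space of all $g$ with
$g/\Theta\in L^2(\Omega,e^{-|z|^2})$, with the corresponding norm. Complex conjugation is an isometry of $X$. Hence
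$S_1g:=\Theta S(g/\Theta)$ and $S_2g:=\ov{S_1\ov g}$ are right inverses of $\pa/\pa\ov z$ and $\pa/\pa z$ on $X$, of
norm at most $1$. Thus $S_3:=S_1S_2/4$ is a right inverse of $\Delta$. For $g\in X$, the function
$v:=S_3(I+k^2S_3)^{-1}g$ satisfies
\begin{equation}\label{weighted}
\Delta v+k^2v=g\ \mbox{ in }\Omega,\qquad \|v/\Theta\|_{L^2(\Omega)}\leq C\|g/\Theta\|_{L^2(\Omega)},
\end{equation}
where $C$ does not depend on $\Theta$. If $g$ is smooth, so is $v$. In that case $v(z_j)=0$, because $|z-z_j|^{-2}$ is
not locally integrable.

{\em Step 2. Interpolation of $f$.} Assume $\sup_{\A}|f|\leq1$. Fix a smooth function $\chi$ supported in
$\{13\leq|z|\leq3\rho\}$ and equal to $1$ on $\{15\leq|z|\leq2\rho\}$. Let $g:=(\Delta+k^2)(\chi f)$. Interior estimates
give $|g|\leq C$. On the support of $g$ we have $|z-z_j|\geq1$ for all $j$, so $|g/\Theta|\leq C(3\rho)^J$. With $v$ as in
\eqref{weighted}, the function $w:=\chi f-v$ solves the Helmholtz equation in $\Omega$ and equals $f$ on $Z$. Since
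$|\Theta|\leq(10\rho)^M|z|^{-J}$ in $\Omega$,
\[
\|w\|_{L^2(\Omega)}\leq e^{C(M+J)},\qquad
\|w\|_{L^2(6\rho<|z|<9\rho)}\leq C\vartheta,\qquad\mbox{where }\vartheta:=(10\rho)^M2^{-J}.
\]
Expand $w=\sum_m(\alpha_mp_{-m}+\beta_m\psi_m)$. We compute the coefficients by Wronskians on the circles $r=7\rho$ and
$r=1/2$. Interior estimates and \eqref{bessel} yield
\[
|\alpha_m|\leq C\vartheta(7\rho)^{-|m|},\qquad
|\beta_m|\leq C(1+|m|)\min\big\{\vartheta(7\rho)^{|m|},\ e^{C(M+J)}2^{-|m|}\big\}.
\]
Therefore $f_1:=\sum_m\alpha_mp_{-m}+\sum_{|m|\leq N}\beta_m\psi_m$ is a solution in $\A$ with
$\sup_{\A}|f_1|\leq C\vartheta(7\rho)^N$. We choose $J\leq C(M+N)$ so large that this bound is at most $1/2$.

{\em Step 3. Absorption.} Let $\|\mu\|<\infty$ be the supremum of $|\mu(f)|$ over all solutions with
$\sup_{\A}|f|\leq1$. Since $\mu(f)=\mu(w)=\mu(f_1)+\sum_{|m|>N}\beta_m\mu(\psi_m)$, we get
\[
\|\mu\|\leq\frac12\|\mu\|+e^{C(M+N)}\Big(\sum_{|m|>N}|\mu(\psi_m)|^2\Big)^{1/2}.
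\]
This proves the lemma.
\end{proof}

Let $\V_{N,Z}:=P_N+\operatorname{span}\{\Phi_{z_1},\dots,\Phi_{z_M}\}$, regarded as a space of functions on $B_{20}$. Each
$\Phi_{z_j}$ is singular at $z_j$ and real analytic elsewhere. Hence every element has a unique representation
$v=p+\sum_jc_j\Phi_{z_j}$ with $p\in P_N$.

\begin{corollary}\label{doubling}
For such $v$, and for $f$ as in Lemma \ref{turan},
\[
\Big|\sum_jc_jf(z_j)\Big|\leq e^{C(M+N)}\sup_{\A}|f|\,\|v\|_1,\qquad
\|p\|_1+\|v\|_{10}\leq e^{C(M+N)}\|v\|_1 .
\]
\end{corollary}

\begin{proof}
By \eqref{expansions}, $v-p$ has the coefficients $\mu(\psi_m)$, and these equal $v_m$ for $|m|>N$. This gives the first
estimate. Applying it to $f=\psi_m$, for which $\sup_{\A}|f|\leq C12^{-|m|}$, we obtain
$\|v-p\|_{10}\leq e^{C(M+N)}\|v\|_1$. It remains to use $\|p\|_1\leq\|v\|_1+\|v-p\|_{10}$ and $\|p\|_{10}\leq10^N\|p\|_1$.
\end{proof}

\subsection{Products of total fields}

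In free space the products $p_mp_{l-m}$, $0\leq m\leq l$, are all close to $r^le^{il\vp}$ near the origin, so they are
almost linearly dependent. We show that the wave reflected by the core $\delta\chi_1$ separates them. Put
$\A_0:=\{5/4<r<7/4\}$. For an array $c=(c_{mm'})_{m,m'\in\Z}$, let $\|c\|_a^2:=\sum|c_{mm'}|^2a^{2|m|+2|m'|}$.

\begin{lemma}\label{products}
There is $\alpha\in(0,1)$ such that every symmetric array with $\|c\|_{10}<\infty$ satisfies
\[
\|c\|_1\leq C\,\Big\|\sum_{m,m'}c_{mm'}\,(U_0p_m)(U_0p_{m'})\Big\|_{L^2(\A_0)}^{\alpha}\,\|c\|_{10}^{1-\alpha}.
\]
\end{lemma}

\begin{proof}
{\em Step 1. The radial solutions.} For $m\geq0$, let $y_m=r^mw_m(r)$ be the regular solution of the $m$th radial equation
for $q_0$, normalized by $w_m(0)=1$. Then
\[
w_m'(r)=-k^2r^{-2m-1}\int_0^r(1+q_0(t))\,w_m(t)\,t^{2m+1}dt .
\]
Hence $w_m=1+O(k^2)$ and $w_m'=O(k^2)$ on $[0,3]$, uniformly in $m$. By rotation invariance,
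$U_0p_m=\gamma_my_{|m|}(r)e^{im\vp}$. Comparing maximum norms on $\ov{B_3}$ gives $1/2\leq|\gamma_m|\leq2$.

On $[1,2]$, $y_m$ solves Bessel's equation with wave number $k_1$, where $k_1^2=k^2(1+i\delta)$. The Frobenius solutions
of this equation are \cite[\S10.2 and \S10.8]{NIST}
\[
X_m=r^ma_m(r),\qquad \widetilde X_m=r^{-m}\widetilde a_m(r)+\la_mX_m\ln r ,
\]
with even entire functions $a_m,\widetilde a_m$. Call an even entire function $g$ {\em close to $1$} if the Taylor
coefficients $g_j$ of $g-1$ satisfy $\sum|g_j|3^j=O(k^2)$. The explicit series show that, uniformly in $m$, the functions
$a_m$ $(m\geq0)$, $\widetilde a_m$ $(m\geq1)$ and $1+\widetilde a_0$ are close to $1$. Also $\la_0=1$, and $\la_m=O(k^2)$
for $m\geq1$. The expression $r(X_m\widetilde X_m'-X_m'\widetilde X_m)$ equals $-2m$ for $m\geq1$ and $1$ for $m=0$.

Write $y_m=s_mX_m+t_m\widetilde X_m$ on $[1,2]$. Taking Wronskians at $r=1$ gives $s_m=1+O(k^2)$ and $t_0=O(k^2)$. On
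$[0,1]$ we have $k^2(1+q_0)=k_1^2+k^2\delta\chi_1$. Green's formula therefore gives, for $m\geq1$,
\[
t_m=\frac{k^2\delta}{2m}\int_0^1\chi_1X_my_m\,r\,dr=\nu_m\big(1+O(k^2)\big),\qquad
\nu_m:=\frac{k^2\delta}{2m}\int_0^1\chi_1r^{2m+1}dr .
\]
Put $\nu_0:=1$. The sequence $(\nu_m)_{m\geq0}$ decreases. Since $\chi_1$ is positive near $r=0.9$, we have
$\nu_m^{-1}\leq C2^m$. To obtain a uniform formula, we replace $y_0$ by $2y_0$ and $\gamma_0$ by $\gamma_0/2$. Then, for all
$m\geq0$ and $1\leq r\leq2$,
\begin{equation}\label{radial}
y_m=W_m+\la_m'X_m\ln r,\qquad W_m=r^mg_m^+(r)+\nu_mr^{-m}g_m^-(r),
\end{equation}
where $|\la_m'|\leq1$ and $g_m^\pm$ are close to $1$. From now on the factors $\gamma_m\gamma_{m'}$ are absorbed into
$c_{mm'}$.

{\em Step 2. Laurent coefficients.} For $l\in\Z$, write
\[
f_l(r):=\sum_{m+m'=l}c_{mm'}W_{|m|}(r)W_{|m'|}(r)=\sum_{h\in\Z}f_{l,h}r^h .
\]
We claim that
\begin{equation}\label{laurent}
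\sum_{m+m'=l}|c_{mm'}|\leq C\,2^{|l|/2}\sum_h|f_{l,h}| .
\end{equation}
We may assume $l\geq0$. By symmetry, $f_l=\sum_{j\leq l/2}b_jW_{l-j}W_{|j|}$, where $\sum|b_j|$ equals the left side of
\eqref{laurent}. For $j\in\Z$, let $j^*$ be the element of $\{0,\dots,\lfloor l/2\rfloor\}$ nearest to $j$. Define
\[
\Big\|\sum_{j\in\Z}d_jr^{l-2j}\Big\|_*:=\sum_{j\in\Z}|d_j|/\nu_{j^*}.
\]
Because $\nu_m$ decreases, multiplication by $r^2$ does not increase this norm. If every $g_m^\pm$ is replaced by $1$, the
product $W_{l-j}W_{|j|}$ becomes
\[
E_j=\begin{cases}
\nu_jr^{l-2j}+r^l+\nu_{l-j}r^{2j-l}+\nu_j\nu_{l-j}r^{-l},&0\leq j\leq l/2,\\
r^{l-2j}+\nu_{|j|}r^l+\nu_{l-j}r^{-l}+\nu_{|j|}\nu_{l-j}r^{2j-l},&j<0.
\end{cases}
\]
Each of the four terms has norm at most $1$. Hence $\|E_j\|_*\leq4$ and $\|W_{l-j}W_{|j|}-E_j\|_*=O(k^2)$.

Let $E:=\sum b_jE_j$. For $j\neq0$, $j\leq l/2$, the coefficient of $r^{l-2j}$ in $E$ is $\nu_{j^*}b_j$, or twice this
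number if $j=l/2$. Thus $\sum_{j\neq0}|b_j|\leq\|E\|_*$. It follows that $|b_0|\leq\|b_0E_0\|_*\leq5\|E\|_*$. Consequently
\[
\sum|b_j|\leq6\|E\|_*\leq6\|f_l\|_*+O(k^2)\sum|b_j| .
\]
For small $k$ the last term can be absorbed. Since $\nu_{j^*}^{-1}\leq C2^{l/2}$, this proves \eqref{laurent}.

{\em Step 3. Analytic continuation.} Put $r=e^\xi$. By \eqref{radial}, the function
\[
F(\xi,\vp):=\sum_{m,m'}c_{mm'}\,y_{|m|}(e^\xi)\,y_{|m'|}(e^\xi)\,e^{i(m+m')\vp},\qquad0<\xi<\ln2,
\]
extends holomorphically to
\[
G:=\big\{|\Re\xi|<\ln3,\ \ |\Im\vp|<\ln3,\ \ |\Im\xi|<4\pi,\ \ |\Re\vp|<4\pi\big\}.
\]
On $G$ we have $|F|\leq C\sum|c_{mm'}|9^{|m|+|m'|}\leq C\|c\|_{10}$. Moreover $F=F_0+\xi F_1+\xi^2F_2$, where $F_0,F_1,F_2$
are $2\pi i$-periodic in $\xi$ and $F_0=\sum_lf_l(e^\xi)e^{il\vp}$. Quadratic interpolation expresses $F_0(\xi,\vp)$ through
the values of $F$ at $\xi$ and $\xi\pm2\pi i$. Hence there is a fixed compact set $G_0\subset G$ such that
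$|F_0|\leq C\sup_{G_0}|F|$ whenever $|\Re\xi|\leq\ln2$ and $|\Im\vp|\leq\ln2$. Cauchy's estimates give
$|f_{l,h}|\leq C2^{-|l|-|h|}\sup_{G_0}|F|$. Summing \eqref{laurent} over $l$, we find
\[
\|c\|_1\leq\sum|c_{mm'}|\leq C\sup_{G_0}|F| .
\]
Lemma \ref{propagation}, applied with the real set $\{5/4<e^\xi<7/4,\ 0<\vp<2\pi\}$, completes the proof.
\end{proof}

\subsection{Media with a prescribed response}

Independence of products of fields, combined with a fixed point argument, was used in \cite{BCN} to control finitely many
far field values. Lemma \ref{products} allows a quantitative version for a whole symmetric matrix.

\begin{theorem}\label{realization}
There is $C_0>0$ with the following property. Let $\Lambda\geq2$, and let $\V$ be a linear space of series
$v=\sum v_mp_m$ such that $\dim\V\leq\Lambda$ and $\|v\|_{10}\leq\Lambda\|v\|_1<\infty$ for $v\in\V$. Let $B$ be a symmetric
bilinear form on $\V$ with
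\[
|B(v,w)|\leq\Lambda^{-C_0}\|v\|_1\|w\|_1 .
\]
Then there is $h\in C_c^\infty(\{1<r<2\})$ such that $|h|\leq\delta$, $q_0+h\in\Q$, and $T_{q_0+h}=T_0+B$ on $\V\times\V$.
\end{theorem}

\begin{proof}
Let $v_1,\dots,v_d$ be a basis of $\V$ which is orthonormal for $\|\cdot\|_1$, and let $u_i:=U_0v_i$. Then
$|v_i|+|u_i|\leq C\Lambda$ on $B_3$. Fix a nonnegative $\eta\in C_c^\infty(\{1<r<2\})$ with $\eta=1$ on $\A_0$. For a complex
symmetric $d\times d$ matrix $b$, with Euclidean norm $|b|$, define
\[
f_b:=\sum_{i,j}b_{ij}u_iu_j,\qquad h_b:=\eta\,\ov{f_b}.
\]
Interior estimates give $\|h_b\|_{C^s}\leq C\Lambda^3|b|$. The coefficient array $c$ of $\sum b_{ij}v_i\otimes v_j$ is
symmetric, with $\|c\|_1=|b|$ and $\|c\|_{10}\leq\Lambda^3|b|$. Lemma \ref{products} therefore gives
$|b|\leq\Lambda^C\|f_b\|_{L^2(\A_0)}$.

By \eqref{resolvent}, the matrix of $T_{q_0+h_b}-T_0$ is $Lb+\mathcal E(b)$, where
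\[
(Lb)_{ij}:=k^2\int h_bu_iu_j\,dx,\qquad
\mathcal E(b)_{ij}:=k^2\int h_b\,(U_{q_0+h_b}v_i-u_i)\,u_j\,dx .
\]
The matrix $Lb$ is symmetric, and hence so is $\mathcal E(b)$. The map $L$ is real linear, and
\[
\sum_{i,j}b_{ij}(Lb)_{ij}=k^2\int\eta|f_b|^2dx\geq\Lambda^{-C}|b|^2 .
\]
Thus $L$ is invertible on the symmetric matrices. We can now choose $C_1$, independent of $\V$ and $\Lambda$, with three
properties. First, $\|L^{-1}\|\leq\Lambda^{C_1}$. Second, if $|b|\leq\Lambda^{-C_1}$, then $|h_b|\leq\delta$ and
$\|h_b\|_{C^s}\leq K/2$; since $\Im q_0=\delta$ on the support of $h_b$, this gives $q_0+h_b\in\Q$. Third, by the Neumann
series for $U_{q_0+h_b}$,
\[
|\mathcal E(b)-\mathcal E(b')|\leq\Lambda^{C_1}(|b|+|b'|)\,|b-b'|\qquad\mbox{for }|b|,|b'|\leq\Lambda^{-C_1}.
\]
Identify $B$ with its matrix. If $C_0$ is large, then $|B|\leq\Lambda^{1-C_0}\leq\Lambda^{-3C_1}/8$. In that case
$b\mapsto L^{-1}(B-\mathcal E(b))$ is a contraction of the ball $|b|\leq\Lambda^{-2C_1}/4$ into itself. We take $h=h_b$ for
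its fixed point $b$.
\end{proof}

\subsection{Instability of phase retrieval}

The case $\sigma=1$ of the next lemma is used for the model \eqref{model}. The case $\sigma=2$ is used in Remark \ref{foldy}.

\begin{lemma}\label{rotation}
There is $C_2>0$ such that the following holds for all $Z$ as above, all $N\geq1$ and $\sigma\in\{1,2\}$. With
$t:=e^{-C_2(M+N)}$, there is a smooth $q\in\Q$ such that, for all $\hx,\hth\in\Sp^1$ and $z,z'\in Z$,
\begin{gather}
\big|u^\infty_q(\hx,\hth)-e^{i\sigma t}u^\infty_{q_0}(\hx,\hth)\big|
+\big|u_q(z,\hth)-e^{it}u_{q_0}(z,\hth)\big|\leq(C/N)^N,\label{rot1}\\
T_q(\Phi_z,\Phi_{z'})=T_0(\Phi_z,\Phi_{z'}).\label{rot2}
\end{gather}
\end{lemma}

\begin{proof}
By Corollary \ref{doubling}, the space $\V_{N,Z}$ satisfies the hypotheses of Theorem \ref{realization} with
$\Lambda=e^{C(M+N)}$. For $v=p+\sum c_j\Phi_{z_j}$ and $v'=p'+\sum c_j'\Phi_{z_j}$, define
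\[
B(v,v'):=(e^{i\sigma t}-1)\,T_0(p,p')+(e^{it}-1)\sum_{j=1}^M\big[c_j'\,(U_0p)(z_j)+c_j\,(U_0p')(z_j)\big].
\]
This form is symmetric. The function $U_0p$ solves the Helmholtz equation in $\A$ and is bounded there by $e^{CN}\|p\|_1$. So
Corollary \ref{doubling} gives $|B(v,v')|\leq te^{C(M+N)}\|v\|_1\|v'\|_1$. If $C_2$ is large, Theorem \ref{realization}
provides $q$ with $T_q=T_0+B$ on $\V_{N,Z}\times\V_{N,Z}$. This gives \eqref{rot2}. By \eqref{fields}, it also gives
\[
T_q(p,p')=e^{i\sigma t}T_0(p,p'),\qquad(U_qp)(z_j)=e^{it}(U_0p)(z_j),\qquad p,p'\in P_N .
\]
Take $p=e^N_{\hth}$ and $p'=e^N_{-\hx}$. The forms $T_q$ and $T_0$ are uniformly bounded on $C(\ov{B_3})$, so \eqref{rot1}
follows from \eqref{tail}.
\end{proof}

The following statement refers to the original parameters, before the dilation.

\begin{theorem}\label{lower}
Let $n=2$ and $\rho>R$. There are a smooth $q_0\in\Q$ and constants $c,C,\eps_0>0$, depending only on $k,R,s,K,\rho$, with
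the following property. For every set $Z\subset\{R<|z|\leq\rho\}$ of $M\geq1$ points and every $0<\eps<\eps_0$, there is a
smooth $q\in\Q$ such that
\[
d_Z(q,q_0)\leq\eps\qquad\mbox{and}\qquad\|u^\infty_q-u^\infty_{q_0}\|_\infty\geq c\eps+e^{-C(M+N_\eps)} .
\]
\end{theorem}

\begin{proof}
Let $N:=\lceil2N_\eps\rceil$. Then $N\ln N\sim2\ln(1/\eps)$, so the right side of \eqref{rot1} is at most $\eps$ for small
$\eps$. Take $q$ and $t$ from Lemma \ref{rotation} with $\sigma=1$. By \eqref{model},
\[
|u^\infty_{q,z}-e^{it}u^\infty_{q_0,z}|\leq(1+|\tau|)\eps,\qquad z\in Z,\ \tau\in\C .
\]
Hence $d_Z(q,q_0)\leq\eps$. By \eqref{nonzero}, there is $c_0>0$ with $\|u^\infty_q-u^\infty_{q_0}\|_\infty\geq c_0t-\eps$. If
$c_0t\geq2\eps$, this is at least $c(\eps+t)$.

If $c_0t<2\eps$, we take $q:=q_0+c_1\eps\chi_1$ instead, with a small constant $c_1>0$. Then \eqref{resolvent} gives
$d_Z(q,q_0)\leq\eps$. Since $|(U_qe_{\hth})(U_0e_{-\hth})-1|\leq1/2$ on $B_3$, it also gives
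\[
|u^\infty_q(\hth,\hth)-u^\infty_{q_0}(\hth,\hth)|\geq\tfrac12k^2c_1\eps\int\chi_1\,dx\geq c(\eps+t).
\]
In both cases the theorem follows, because $ct\geq e^{-C(M+N_\eps)}$.
\end{proof}

\begin{remark}
The medium $q_0$ does not depend on $Z$. The lower bound therefore also applies to deterministic methods which choose their
$M$ positions adaptively. Run such a method on the exact data of $q_0$, and apply Theorem \ref{lower} to the positions it
selects. The same data are admissible noisy data for $q$. So the error is at least half the stated bound for one of the two
media.
\end{remark}

\begin{remark}\label{foldy}
The model \eqref{model} neglects the action of the target on the reference scatterer. The instability persists without this
simplification. Suppose that scatterers of strengths $\tau_1,\dots,\tau_M$ are present at $z_1,\dots,z_M$ simultaneously, and
that they interact with each other and with the target according to Foldy's equations \cite{Foldy}. Put
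\[
D:=\operatorname{diag}(\tau_j),\qquad \mathcal G_{jj}:=T_q(\Phi_{z_j},\Phi_{z_j}),\qquad
\mathcal G_{ij}:=\Phi(z_i,z_j)+T_q(\Phi_{z_i},\Phi_{z_j})\quad(i\neq j).
\]
Whenever $\Gamma:=(I-D\mathcal G)^{-1}D$ exists, the far field pattern of this system is
\[
u^\infty_q(\hx,\hth)+\sum_{i,j}u_q(z_i,-\hx)\,\Gamma_{ij}\,u_q(z_j,\hth).
\]
Take $q$ from Lemma \ref{rotation} with $\sigma=2$ and $N=\lceil2N_\eps\rceil$. By \eqref{rot2}, $q$ and $q_0$ have the same
matrix $\Gamma$ for every choice of strengths. By \eqref{rot1}, the moduli of the two patterns differ by at most
$C\eps(1+\sum|\Gamma_{ij}|)$, whereas $\|u^\infty_q-u^\infty_{q_0}\|_\infty\geq e^{-C(M+N_\eps)}-\eps$.
\end{remark}

\section{A matching stability estimate}\label{Up}

We return to arbitrary $k$ and $R$. For $q\in\Q$, the field $u^s_q$ is a volume potential over $B_R$ with a uniformly bounded
density. Hence there is $\rho_0\geq2R$, depending only on $k,R,s,K$, such that $|u^s_q(z,\hth)|\leq1/2$ for $|z|\geq\rho_0$.
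Let $d^{\,0}_Z\leq d_Z$ be defined as in \eqref{dZ}, with $\tau$ restricted to $\{0,1,-1,i\}$.

We first show that, for each incident direction, the far field pattern is determined in a Lipschitz stable way up to one
constant phase factor. We then estimate this factor. This is a quantitative form of the way constant phases are removed by
Rellich's lemma in \cite{ZG,XZZ}.

\begin{lemma}\label{onephase}
Let $Z\subset\{|z|\geq\rho_0\}$ and $q,q'\in\Q$, with $d^{\,0}_Z(q,q')\leq\eps\leq1$. Fix $\hth$ and put
$a_*:=\max_{\hx}|u^\infty_q(\hx,\hth)|$. Then there is $\la\in\C$ with $|\la|=1$ such that, for all $\hx$ and all $z\in Z$,
\[
|u^\infty_{q'}(\hx,\hth)-\la u^\infty_q(\hx,\hth)|\leq C\eps,\qquad
a_*\,|u_{q'}(z,\hth)-\la u_q(z,\hth)|\leq C\eps .
\]
\end{lemma}

\begin{proof}
Write $a(\hx):=u^\infty_q(\hx,\hth)$ and $b(z):=u_q(z,\hth)$, and define $a',b'$ from $q'$ in the same way. These functions are
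uniformly bounded, and $|b|\geq1/2$ on $Z$. By the symmetry of $T_q$,
\[
u^\infty_{q,z}(-\hth,-\hx,\tau)=a(\hx)+\tau e_{-\hx}(z)b(z).
\]
The strength $\tau=0$, and polarization with $\tau=1,-1,i$, give
\[
|a'(\hx)|=|a(\hx)|+O(\eps),\qquad a'(\hx)\ov{b'(z)}=a(\hx)\ov{b(z)}+O(\eps).
\]
Choose $\hx_0$ with $|a(\hx_0)|=a_*$. Then choose $\la$ with $|\la|=1$ and $a'(\hx_0)=\la a(\hx_0)+O(\eps)$. The second
relation at $\hx_0$ gives $a_*|b'-\la b|=O(\eps)$ on $Z$. For any $\hx$, we have $|a'|\leq a_*+\eps$, and therefore
\[
(a'-\la a)\,\ov{\la b}=a'\,\ov{(\la b-b')}+\big(a'\ov{b'}-a\ov b\big)=O(\eps).
\]
Since $|b|\geq1/2$, the proof is complete.
\end{proof}

\begin{theorem}\label{upper}
Let $n=2$, $\rho\geq\rho_0$ and $Z_M:=\{\rho e^{2\pi ij/M}:1\leq j\leq M\}$. There are $c,C,\eps_0>0$, depending only on
$k,R,s,K,\rho$, such that for all $M\geq1$, $0<\eps<\eps_0$ and $q,q'\in\Q$ with $d^{\,0}_{Z_M}(q,q')\leq\eps$,
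\[
\|u^\infty_q-u^\infty_{q'}\|_\infty\leq C\eps+Ce^{-c(M+N_\eps)} .
\]
\end{theorem}

\begin{proof}
Fix $\hth$, and take $a_*$ and $\la$ from Lemma \ref{onephase}. Since
$|u^\infty_{q'}-u^\infty_q|\leq C\eps+a_*|\la-1|$ for this direction, it suffices to estimate $a_*|\la-1|$. Let
$w:=u^s_{q'}(\cdot,\hth)-\la u^s_q(\cdot,\hth)$. By Lemma \ref{onephase}, the far field pattern of $w$ is $O(\eps)$, and
\begin{equation}\label{nodes}
a_*\,|w(z)-(\la-1)e_{\hth}(z)|\leq C\eps,\qquad z\in Z_M .
\end{equation}
We have $w=\int_{B_R}\Phi(\cdot,y)g(y)\,dy$ with $|g|\leq C$. By \eqref{expansions}, $w=\sum w_m\psi_m$ for $|z|>R$, where
$w_m=\int gp_m$. Thus $|w_m|\leq CR^{|m|}$. The Fourier coefficients of the far field pattern of $w$ have moduli
$\kappa_m|w_m|$, so also $\kappa_m|w_m|\leq C\eps$. On the circle $|z|=\rho$ we therefore have
\begin{equation}\label{modes}
w=\sum_m\widehat w_me^{-im\vp},\qquad|\widehat w_m|\leq C\min\big\{2^{-|m|},\ \eps\,C^{|m|}|m|!\big\}.
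\end{equation}

First, split this series at $|m|=N:=\lfloor N_\eps/2\rfloor$. For small $\eps$ we have $(CN)^N\leq\eps^{-1/2}$. Hence
$|w|\leq C\eps^{1/2}+C2^{-N}$ on the circle. Using \eqref{nodes} at one point, we get
\begin{equation}\label{first}
a_*|\la-1|\leq Ce^{-cN_\eps}.
\end{equation}

Second, $J_0$ and $J_1$ have no common zero, so $J_{m_0}(k\rho)\neq0$ for some $m_0\in\{0,1\}$. The Fourier coefficients of
$e_{\hth}$ on the circle have moduli $|J_{|m|}(k\rho)|\leq C2^{-|m|}$. Multiply $w-(\la-1)e_{\hth}$ by $e^{im_0\vp}$ and
average over $Z_M$. Only the indices $m\equiv m_0\pmod M$ contribute, and those different from $m_0$ satisfy $|m|\geq M-1$.
By \eqref{nodes} and \eqref{modes},
\begin{equation}\label{second}
a_*|\la-1|\,|J_{m_0}(k\rho)|\leq C\eps+C|\widehat w_{m_0}|+C2^{-M}\leq C\eps+C2^{-M}.
\end{equation}
We use \eqref{first} when $M\leq N_\eps$, and \eqref{second} otherwise.
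\end{proof}

Theorems \ref{lower} and \ref{upper} prove \eqref{main}. Since $N_\eps=o(\ln(1/\eps))$, they also give the number of positions.

\begin{corollary}
Let $n=2$ and $\rho\geq\rho_0$. Given $A>0$ and $0<\alpha\leq1$, the following statements hold for all sufficiently small $\eps$.
\begin{enumerate}
\item[\rm(1)] If $Z\subset\{R<|z|\leq\rho\}$ and $\omega(Z,\eps)\leq A\eps^\alpha$, then $\#Z\geq c\alpha\ln(1/\eps)$.
\item[\rm(2)] If $M\geq C\ln(1/\eps)$, then $\omega(Z_M,\eps)\leq C\eps$.
\end{enumerate}
\end{corollary}

\section{The lower bound in three dimensions}\label{Three}

Lemmas \ref{turan} and \ref{products} are planar. In three dimensions we use instead an idea of Mandache \cite{Man}: a complex
perturbation with only large positive angular frequencies does not change the responses between waves of low order. In this
section $Z=\{z_1,\dots,z_M\}$ is fixed, and the constants may depend on it.

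Choose a line through a point of $B_R$ which misses $Z$ and is not coplanar with any two points of $Z$. We take this point as
the origin and this line as the $x_3$-axis. In cylindrical coordinates $(\varrho,\vp,x_3)$ we then have
$z_j=(\varrho_j,\vp_j,h_j)$, with $\varrho_j>0$ and distinct angles $\vp_j$. After a dilation, $k$ is as small as we wish and the
new unit ball $\ov{B_1}$ lies in the admissible support region. These changes affect $d_Z$ and the norms of far field patterns
only by constant factors.

Let $Y_l^m$ be the orthonormal spherical harmonics, let $j_l$ be the spherical Bessel functions, and put
\[
R_l(r):=(2l+1)!!\,k^{-l}j_l(kr),\qquad p_{lm}:=R_l(|x|)\,Y_l^m(\hx),\qquad
P_N:=\operatorname{span}\{p_{lm}:l\leq N\}.
\]
The functions $r^{-l}R_l$ are close to $1$ in the sense used in Lemma \ref{products}. The estimate \eqref{tail} holds on every
fixed ball. Let $\|p\|$ be the Euclidean norm of the coefficients of $p\in P_N$. Then $|p|\leq e^{CN}\|p\|$ on any fixed compact
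subset of $\C^3$, and $\|p\|\leq e^{CN}\|p\|_{L^2(B_1)}$ by orthogonality. So Lemma \ref{propagation} gives
\begin{equation}\label{remez}
\|p\|\leq e^{CN}\|p\|_{L^2(E)},\qquad p\in P_N,
\end{equation}
for each fixed nonempty bounded open set $E\subset\R^3$. Finally, $\Pi f$ denotes the part of the Fourier series of $f$ in $\vp$
with frequencies less than $-2N$.

\begin{lemma}\label{independent}
For $b\in\C^{N+1}$ and $v_1,\dots,v_M\in P_N$, let $f_0:=\sum_{l=0}^Nb_lR_l^2$ and $f_1:=\sum_jv_j\Phi_{z_j}$. Then
\[
|b|\leq e^{CN}\|f_0\|_{L^2(B_{1/2})},\qquad\sum_j\|v_j\|\leq e^{CN}\|\Pi f_1\|_{L^2(B_{1/2})} .
\]
\end{lemma}

\begin{proof}
For small $k$, the moduli of the Taylor coefficients of $R_l^2-r^{2l}$ sum to at most $1/2$. Hence $\sum|b_l|$ is at most twice
the corresponding sum for $f_0$, and so $|b|\leq C\sup_{r\in\C,\,|r|\leq2}|f_0|$. Also $|f_0|\leq e^{CN}|b|$ for $|r|<3$. The
first estimate now follows from Lemma \ref{propagation}.

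For the second, assume $\sum\|v_j\|=1$. Let $(\varrho,x_3)$ vary in a small disc $D_0$ about $(1/4,0)$, and put $\zeta=e^{i\vp}$.
The squared distance
\[
d_j^2:=|x-z_j|^2=\varrho^2+\varrho_j^2+(x_3-h_j)^2-\varrho\varrho_j\big(\zeta e^{-i\vp_j}+\zeta^{-1}e^{i\vp_j}\big)
\]
is positive for $|\zeta|=1$. It has exactly one zero $\zeta_j$ in $0<|\zeta|<1$. This zero is simple and has argument $\vp_j$, so
the points $\zeta_j$ are distinct. The function $f_1$ is holomorphic in $\zeta$ and bounded by $e^{CN}$ in a fixed annulus about
the unit circle. The difference $f_1-\Pi f_1$ contains only the powers $\zeta^m$ with $m\geq-2N$. It therefore extends to a single
valued holomorphic function in $0<|\zeta|<1+c$, bounded by $e^{CN}$ on fixed compact subsets.

Fix $j$. Choose a loop based at $\zeta=1$ in the closed unit disc, avoiding $0$ and all the $\zeta_i$, with winding number one about
$\zeta_j$ and zero about $0$ and the other $\zeta_i$. If $D_0$ is small, the same loop serves for all $(\varrho,x_3)\in D_0$ and
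stays at a fixed distance from these points. Continuation along it changes the sign of $d_j$ and preserves the other $d_i$. Thus
$\Pi f_1=f_1-(f_1-\Pi f_1)$ continues along a fixed chain of discs, with bound $e^{CN}$, and returns as
\[
\Pi f_1-v_j\,\frac{\cos(kd_j)}{2\pi d_j}.
\]
Apply Lemma \ref{propagation} in the variable $\vp$ near $\vp=0$, and then the three circles theorem along the chain. Subtracting
the final branch from the initial one, we obtain $\alpha\in(0,1)$ such that
\[
|v_j\cos(kd_j)|\leq e^{CN}\|\Pi f_1(\varrho,\cdot,x_3)\|_{L^2(0,2\pi)}^\alpha,\qquad(\varrho,x_3)\in D_0,\ |\vp|\leq c .
\]
We square this and integrate over a fixed open subset on which $|\cos(kd_j)|$ is bounded below. H\"older's inequality and
\eqref{remez} give $\|v_j\|\leq e^{CN}\|\Pi f_1\|_{L^2(B_{1/2})}^\alpha$. The exponent can be taken the same for all $j$, and
summing over $j$ proves the second estimate.
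\end{proof}

\begin{theorem}\label{three}
Let $n=3$, and let $Z\subset\R^3\setminus\ov{B_R}$ be finite and nonempty. There are $C,\eps_0>0$, depending on $k,R,s,K$ and $Z$,
such that $\omega(Z,\eps)\geq e^{-CN_\eps}$ for $0<\eps<\eps_0$. In particular, $\omega(Z,\eps)/\eps^\alpha\to\infty$ as
$\eps\to0$ for every $\alpha>0$.
\end{theorem}

\begin{proof}
Let $N:=\lceil2N_\eps\rceil$. Fix a radial $\eta\in C_c^\infty(B_1)$ with $0\leq\eta\leq1$ and $\eta=1$ on $B_{1/2}$. Put
\[
\delta:=e^{-C_3N},\qquad t:=\delta^3,\qquad q:=i\delta\eta,
\]
where $C_3$ will be chosen large. Until that choice is made, the constants $C$ do not depend on $C_3$. For $y=(b,v_1,\dots,v_M)$ as
in Lemma \ref{independent}, define
\[
h_y:=\eta\,\ov{f_0}+\eta\,\ov{\Pi f_1},\qquad q':=q+h_y .
\]
The $m$th angular component of a function $f$ has $C^s$ norm at most $C(1+m^2)^{-1}\|f\|_{C^{s+2}}$ on $\ov{B_1}$, as one sees by
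averaging over rotations and integrating by parts. Hence $\|h_y\|_{C^s}\leq e^{CN}|y|$ and $|h_y|\leq e^{CN}|y|\eta$.

We solve the following equations for $y$, where $|m|\leq l\leq N$ and $1\leq j\leq M$:
\begin{equation}\label{system}
\begin{aligned}
(T_{q'}-T_q)(p_{l0},p_{l0})&=(e^{it}-1)\,T_q(p_{l0},p_{l0}),\\
(T_{q'}-T_q)(p_{lm},\Phi_{z_j})&=(e^{it}-1)\,(U_qp_{lm})(z_j).
\end{aligned}
\end{equation}
There are as many equations as unknowns, and the right side has norm at most $e^{CN}\delta^3$. By \eqref{resolvent} and the Neumann
series, the left side is $Ly+\mathcal E(y)$, where
\[
Ly:=k^2\Big(\int h_y\,p_{l0}^2\,dx,\ \int h_y\,p_{lm}\Phi_{z_j}\,dx\Big).
\]
Here $\mathcal E(0)=0$, and $\mathcal E$ has Lipschitz constant at most $e^{CN}\delta$ on the ball $|y|\leq\delta^2$ when $C_3$ is
large.

The real linear map $L$ has norm at most $e^{CN}$. It is block triangular, because $\eta\,\ov{\Pi f_1}$ does not contribute to the
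first group of integrals. Pairing the two diagonal blocks with $b$ and with the coefficients of the $v_j$ gives
\[
\frac{k^2}{4\pi}\int\eta|f_0|^2dx\qquad\mbox{and}\qquad k^2\int\eta|\Pi f_1|^2dx,
\]
respectively. So Lemma \ref{independent} yields $\|L^{-1}\|\leq e^{CN}$. We now fix $C_3$ large. The contraction principle then gives
a solution of \eqref{system} with $|y|\leq\delta^2$. For this solution $|h_y|\leq\delta\eta$, and both $q$ and $q'$ are admissible.

Next let $p,p'\in P_N$, and expand $T_{q'}(p,p')$ in its Neumann series. The functions $p$ and $p'$ have angular frequencies at least
$-N$. The volume potential and multiplication by a radial function preserve angular frequencies, whereas multiplication by
$\eta\,\ov{\Pi f_1}$ raises them by more than $2N$. Every term containing this factor therefore integrates to zero. Thus, on
$P_N\times P_N$, the form $T_{q'}$ coincides with the form of the radial contrast $q+\eta\ov{f_0}$. For a radial contrast, the form on
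$P_N\times P_N$ is determined linearly by its values at the pairs $(p_{l0},p_{l0})$. Consequently \eqref{system} implies
\[
T_{q'}(p,p')=e^{it}T_q(p,p'),\qquad(U_{q'}p)(z_j)=e^{it}(U_qp)(z_j),\qquad p,p'\in P_N .
\]
As in Section \ref{Low}, it follows from \eqref{tail} that $d_Z(q,q')\leq(C/N)^N\leq\eps$ for small $\eps$. Since
$|u^\infty_q(\hth,\hth)|\geq c\delta$, we also have
\[
\|u^\infty_{q'}-u^\infty_q\|_\infty\geq c\delta^4-(C/N)^N\geq e^{-CN_\eps}
\]
for small $\eps$. The proof is complete.
\end{proof}

\end{document}
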